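# A Short Proof of the Theorem of the Alternative for Cone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Giannessi's theorem of the alternative for two cone functions on a nonempty convex set, where both cones are finite-dimensional and the first has nonempty interior. Impossibility of the system keeps one explicit vector out of one convex cone. An induction taking at most one supremum per dimension then produces the multipliers, with no closure, projection, compactness, or sequence. When the conic extension is convex and has the origin in its closure, the same induction yields the tangent cone criteria for regularity. The theorems and the inductive step are known; the contribution is the shorter route.

**Key Words.** Theorems of the alternative, cone functions, multipliers, regularity conditions, separation theorems.

## 1. Setting for the Alternative

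Fix nonempty sets $X\subseteq\mathbb R^n$, $\mathcal H\subseteq\mathbb R^\nu$, $Z\subseteq\mathbb R$, and a function $F:X\to\mathbb R^\nu$. The question studied by Giannessi (Ref. 1) is whether the system

$$F(x)\in\mathcal H,\qquad x\in X, \tag{1}$$

is *impossible*, that is, has no solution.

**Definition 1.1.** A function $w:\mathbb R^\nu\to\mathbb R$ is a *weak separation function* if $h\in\mathcal H$ implies $w(h)\notin Z$. A function $s:\mathbb R^\nu\to\mathbb R$ is a *strong separation function* if $h\notin\mathcal H$ implies $s(h)\in Z$.

**Theorem 1.1** (Ref. 1, Theorem 1.1). Let $w$ be a weak and $s$ a strong separation function.

(i) If $w(F(x))\in Z$ for all $x\in X$, then (1) is impossible.

(ii) If (1) is impossible, then $s(F(x))\in Z$ for all $x\in X$.

**Proof.** Apply the two implications of Definition 1.1 to $h=F(x)$. □

This scheme asserts the existence of nothing. The main existence result of Ref. 1 is its Theorem 3.1, which produces linear multipliers when $F$ is concave with respect to a cone. It is proved in Section 3, under the same number, from the single lemma of Section 2. Section 4, on which that proof does not depend, treats the two regularity theorems of Ref. 1.

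Throughout, a *convex cone* contains $0$ and is stable under addition and multiplication by nonnegative scalars. For such a cone $C$, we write $C^*=\{p:\langle p,z\rangle\ge0,\ \forall z\in C\}$. Interior and closure are denoted by int and cl.

## 2. Cones and Halfspaces

**Lemma 2.1.** Let $K$ be a convex cone in a finite-dimensional real vector space $L$. If $K\ne L$, then some nonzero linear form $p$ satisfies $p\le0$ on $K$.

**Proof.** Choose $a\in L\setminus K$; then $a\neq0$. If $\dim L=1$, take the form with $p(a)=1$. Otherwise, write $L=M\oplus\mathbb Rb$, where $M$ is a hyperplane containing $0$ and $a$. Since $K\cap M\ne M$, induction on the dimension gives a nonzero linear form $q$ on $M$ with $q\le0$ on $K\cap M$. Put

$$Y_\pm=\{y\in M:\ y\pm b\in K\}.$$

Every point of $K\setminus M$ is a positive multiple of some $y+b$ with $y\in Y_+$, or of some $y'-b$ with $y'\in Y_-$.

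If $Y_+$ is empty, take $p(y+tb)=t$. If $Y_-$ is empty, take $p(y+tb)=-t$. In the remaining case, $y\in Y_+$ and $y'\in Y_-$ give $y+y'\in K\cap M$. Hence, with $c=\sup q(Y_+)$,

$$q(y)\le c\le-q(y'),\qquad \forall y\in Y_+,\ \forall y'\in Y_-.$$

So $c$ is finite, and $p(y+tb)=q(y)-ct$ has the required properties. □

The statement is classical (Ref. 2, Corollary 11.7.3). The choice of $c$ is the extension step of Helly (Ref. 3), in the form for cones due to M. Riesz (Ref. 4). An extension theorem needs a hypothesis to ensure that $q$ can be extended. Here none is needed, because $q$ may be discarded when $Y_+$ or $Y_-$ is empty.

Separation by induction on the dimension is also a known idea; for open convex sets, see Ref. 5. The same pairing of upper and lower bounds underlies Fourier–Motzkin elimination, which is used to prove Slater's theorem in Ref. 6 and the minimax theorem in Ref. 7.

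## 3. Cone Functions

Let $X$ be nonempty and convex. Let $U\subseteq\mathbb R^l$ and $V\subseteq\mathbb R^m$ be closed convex cones with $\operatorname{int}U\ne\varnothing$, and let $f:X\to\mathbb R^l$, $g:X\to\mathbb R^m$. Put

$$\nu=l+m,\qquad F=(f,g),\qquad D=U\times V,\qquad \mathcal H=(\operatorname{int}U)\times V. \tag{2}$$

Write $z\preceq z'$ for $z'-z\in D$. This relation is transitive and is preserved by sums and nonnegative multiples. Moreover, $\mathcal H+D\subseteq\mathcal H$, and $t\mathcal H=\mathcal H$ for $t>0$.

To say that $f$ is a *$U$-function* and $g$ a *$V$-function* means that

$$(1-\alpha)F(x^1)+\alpha F(x^2)\preceq F\big((1-\alpha)x^1+\alpha x^2\big)$$

for all $x^1,x^2\in X$ and $\alpha\in[0,1]$. After scaling, this shows that for all $x^1,x^2\in X$ and $t_1,t_2\ge0$ there is an $x\in X$ with

$$t_1F(x^1)+t_2F(x^2)\preceq(t_1+t_2)F(x). \tag{3}$$

**Theorem 3.1** (Ref. 1, Theorem 3.1). In the above setting, let $f$ be a $U$-function and $g$ a $V$-function. Then

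$$f(x)\in\operatorname{int}U,\qquad g(x)\in V,\qquad x\in X \tag{4}$$

is impossible iff some nonzero pair $(\theta,\lambda)\in U^*\times V^*$ satisfies

$$\langle\theta,f(x)\rangle+\langle\lambda,g(x)\rangle\le0,\qquad\forall x\in X, \tag{5}$$

and, in case $\theta=0$, also

$$\{x\in X:\ f(x)\in\operatorname{int}U,\ g(x)\in V,\ \langle\lambda,g(x)\rangle=0\}=\varnothing. \tag{6}$$

**Proof.** *Necessity.* By (3), the set

$$K=\{z\in\mathbb R^\nu:\ z\preceq tF(x)\ \text{for some } t\ge0,\ x\in X\}$$

is a convex cone. It contains $-D$ and $F(X)$. Fix $x^0\in X$ and $h^0\in\mathcal H$. Then $h^0-F(x^0)\notin K$: otherwise, for some $t\ge0$ and $x^1,x\in X$, (3) would give

$$h^0\preceq F(x^0)+tF(x^1)\preceq(1+t)F(x),$$

so that $F(x)\in\mathcal H$ and $x$ would solve (4).

Lemma 2.1 therefore provides a nonzero $(\theta,\lambda)$ whose scalar product with every point of $K$ is nonpositive. On $-D$, this says that $(\theta,\lambda)\in U^*\times V^*$. On $F(X)$, it is (5). The set in (6) is empty because its elements would solve (4).

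*Sufficiency.* Suppose that $x$ solves (4). Both terms in (5) are then nonnegative, so both vanish. For small $\varepsilon>0$ we have $f(x)-\varepsilon\theta\in U$, whence

$$0\le\langle\theta,f(x)-\varepsilon\theta\rangle=-\varepsilon\|\theta\|^2.$$

Thus $\theta=0$, and $x$ contradicts (6). □

Theorem 3.1 descends from the results of Fan, Glicksberg, and Hoffman (Ref. 8) and of Bazaraa (Ref. 9). The proof in Ref. 1 passes through the convexity of $F(X)-D$, its disjointness from $\mathcal H$, and a description of the supporting halfspaces of its closure.

The shortest earlier route known to us is the textbook one (see Ref. 10 for orthants), which separates the origin from $F(X)-\mathcal H$. Written out in full, it has four steps:

- (a) Check that this set is convex.
- (b) Separate a point from a closed convex set, by means of a nearest point.
- (c) Extend this to a set that need not be closed and may have the origin on its boundary, by compactness or relative interiors.
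- (d) Recover the signs of the multipliers by letting $h\in\mathcal H$ run to infinity, and recover (5) by letting $h$ tend to $0$.

In the proof above, (a) survives as the use of (3), and the induction of Lemma 2.1 replaces both (b) and (c). Step (d) disappears, since $-D$ and $F(X)$ lie in $K$ itself. What allows us to put them there is that $K$ need not avoid the origin or any prescribed point: it only has to differ from $\mathbb R^\nu$.

The proof never uses the closedness of $U$ and $V$, and it uses the convexity assumptions only through (3). It therefore applies unchanged on an arbitrary nonempty set $X$ when (3) holds, that is, when $F$ is concavelike in the sense going back to Fan (Ref. 11). Extensions of this kind are known, and so is the device of passing to a cone generated by the image; see Refs. 12 and 13, which rest on separation theorems.

## 4. Regularity

Now let $X$ be any nonempty set, let $F:X\to\mathbb R^\nu$ be arbitrary, and let $\mathcal H\subseteq\mathbb R^\nu$ be nonempty and stable under addition and multiplication by positive scalars. Define the *conic extension* $\mathcal E$ and the set $\mathcal E^\circ$ by

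$$\mathcal E=F(X)-\operatorname{cl}\mathcal H,\qquad \mathcal E^\circ=\operatorname{cl}\mathcal E\cap\operatorname{cl}\mathcal H.$$

For $\bar h\in\operatorname{cl}\mathcal E$, the *tangent cone* $T(\bar h)$ consists of the points $\bar h+\lim\alpha_r(h^r-\bar h)$, where $h^r\in\mathcal E$, $h^r\to\bar h$, and $\alpha_r>0$.

Since $\operatorname{cl}\mathcal E-\operatorname{cl}\mathcal H\subseteq\operatorname{cl}\mathcal E$, we have $\mathcal E^\circ\neq\varnothing$ iff $0\in\operatorname{cl}\mathcal E$. This is exactly the condition under which $T(0)$ is defined. Put

$$N=\{p\ne0:\ \langle p,z\rangle\le0,\ \forall z\in\mathcal E\}.$$

**Lemma 4.1.** If $\mathcal E$ is convex and $0\in\operatorname{cl}\mathcal E$, then $N\subseteq(\operatorname{cl}\mathcal H)^*$ and

$$T(0)=\{z:\ \langle p,z\rangle\le0,\ \forall p\in N\}. \tag{7}$$

**Proof.** The first claim follows from $-\operatorname{cl}\mathcal H\subseteq\operatorname{cl}\mathcal E$. The inclusion $\subseteq$ in (7) follows from the definition of $T(0)$.

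For the converse, let $z\in\mathcal E$ and choose $h^r\in\mathcal E$ with $\|h^r\|\le r^{-2}$. The points $z^r=z/r+(1-1/r)h^r$ lie in $\mathcal E$, with $z^r\to0$ and $rz^r\to z$. Thus $T(0)$, which like every tangent cone is closed, contains the convex cone $Q=\mathbb R_+\mathcal E$.

Now let $z\notin T(0)$, and take an open ball $B$ centered at $z$ and disjoint from $Q$. The convex cone $Q-\mathbb R_+B$ omits $z$, because $z=k-tb$ with $k\in Q$, $t\ge0$, $b\in B$ would give

$$k/(1+t)=(z+tb)/(1+t)\in Q\cap B.$$

Lemma 2.1 gives a $p\ne0$ that is nonpositive on $Q$ and nonnegative on $B$. Hence $p\in N$ and $\langle p,z\rangle>0$. □

**Theorem 4.1** (Ref. 1, Theorem 2.1). Let $\mathcal E$ be convex, with $0\in\operatorname{cl}\mathcal E$. A set $C\subseteq\operatorname{cl}\mathcal H$, in particular a face, lies in every hyperplane separating $\mathcal E$ and $\mathcal H$ iff $C\subseteq T(0)$.

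**Proof.** A separating hyperplane passes through $0$, which lies in the closure of both sets. By the first claim of Lemma 4.1, the separating hyperplanes are therefore exactly the $p^\perp$ with $p\in N$. For $z\in\operatorname{cl}\mathcal H$, the same claim turns the inequalities in (7) into equalities. □

**Theorem 4.2** (Ref. 1, Theorem 3.2). Under the hypotheses of Theorem 3.1, let $\mathcal E^\circ\ne\varnothing$. Then (5) holds for some $(\theta,\lambda)\in U^*\times V^*$ with $\theta\ne0$ iff

$$\big((\operatorname{int}U)\times\{0\}\big)\cap T(\bar h)=\varnothing,\qquad\forall\bar h\in\mathcal E^\circ. \tag{8}$$

**Proof.** Here $\operatorname{cl}\mathcal H=D$, and $\mathcal E$ is convex by (3). By the first claim of Lemma 4.1, $N$ is the set of nonzero pairs in $U^*\times V^*$ satisfying (5).

*Necessity.* Let $p=(\theta,\lambda)\in N$ with $\theta\ne0$, and let $\bar h\in\mathcal E^\circ$. Then $\langle p,\bar h\rangle=0$, so $p$ is nonpositive on $T(\bar h)$. On the other hand, $p$ is positive on $(\operatorname{int}U)\times\{0\}$.

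*Sufficiency.* Take $u\in\operatorname{int}U$. Since $0\in\mathcal E^\circ$, (8) gives $(u,0)\notin T(0)$. By (7), some $(\theta,\lambda)\in N$ has $\langle\theta,u\rangle>0$. □

Identity (7) is the bipolar theorem for the tangent cone of a convex set (compare Ref. 2, Section 14). It replaces the analysis of faces in Lemma 2.1 of Ref. 1. Criteria for regular linear separation that also cover the nonconvex case are given in Ref. 14.

## 5. Concluding Remarks

The proof of Theorem 3.1 uses the completeness of $\mathbb R$ at one place only, the supremum in Lemma 2.1. Some such use is unavoidable, since the theorem fails over $\mathbb Q$. Indeed, take

$$X=\{(u,v)\in\mathbb Q^2:\ u<\sqrt2\,v\},\qquad f(u,v)=u,\qquad g(u,v)=v,$$

with $U=\mathbb Q_+$ and $V=\{0\}$. The system $u>0$, $v=0$ has no solution in $X$. Yet a nonzero pair satisfying (5) must be a positive multiple of $(1,-\sqrt2)$, and so cannot be rational.

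No new existence principle is claimed, and the comparison in Section 3 concerns the proofs known to us. The gain lies in the choice of the cone $K$. With it, the existence of multipliers reduces to one displayed inequality followed by one elementary induction.
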